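# Near-optimal Nyström eigenfunctions: how many landmarks are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how sparse a measure can be if $k$ eigenfunctions of its Nyström operator are to give a rank-$k$ kernel approximation whose trace error is within a factor $1+\varepsilon$ of the optimum. The eigenfunctions are selected by their geometric approximate eigenvalues, that is, by their Rayleigh quotients for the initial operator. In the worst case over positive-semidefinite kernels and initial measures with finite trace, the number of landmarks needed is
$$\frac k\varepsilon\,\min\Big\{\sqrt k,\ \frac1\varepsilon\Big\},$$
up to powers of $\log(2k/\varepsilon)$. For $k=1$ it is exactly $\lceil1/\varepsilon\rceil$. No spectral gap or rate of eigenvalue decay is assumed. The order $k^{3/2}/\varepsilon$ is attained, up to logarithms, by importance-sampled landmarks whose Monte Carlo weights are modified by an arbitrarily small fixed relative amount. Both the sampling and the modification use the leading eigenspace of the initial operator. The lower bound holds for every choice of landmarks, weights and eigenfunctions.

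## 1. Introduction.

A symmetric positive-semidefinite (SPSD) kernel $K$ and a measure $\mu$ define an integral operator $T_\mu$, whose leading eigenfunctions give the best low-rank approximations of $K$. The Nyström method replaces $\mu$ by a measure $\nu$ carried by $n$ points, the landmarks, and uses eigenfunctions of $T_\nu$ instead. These are obtained from an $n\times n$ matrix. We ask how large $n$ must be for $k$ of them to be nearly as good as the $k$ leading eigenfunctions of $T_\mu$.

### 1.1. Context.

In the squared-kernel-discrepancy (SKD) framework of [9] and [S], the measure $\nu$ is designed to make $T_\mu-T_\nu$ small in Hilbert–Schmidt norm. Only the eigenfunctions of $T_\nu$ are then retained. Their eigenvalues are recomputed from $\mu$, which yields the *geometric approximate eigenvalues*. Closeness of the two operators may therefore be more than is needed, and we study the quality of the eigenfunctions directly.

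Two known results bracket the question when the goal is a rank-$k$ trace error within a factor $1+\varepsilon$ of the optimum.

- If any $k$-dimensional subspace of the span of the landmarks may be used, then order $k/\varepsilon$ landmarks are necessary and sufficient [4, 7, 10]. The subspace comes from an additional Rayleigh–Ritz step and involves order $k^2/\varepsilon$ coefficients.
- For eigenfunctions of $T_\nu$ itself, Cohen, Elder, Musco, Musco and Persu [6] obtained $O(k/\varepsilon^2)$ landmarks, using the sparsification method of [1].

Recent work also treats eigenvector approximation with additive error by column sampling [2], and the extraction of eigenpairs from a given subspace [14].

### 1.2. Contribution and organisation of the paper.

We show that the worst-case number of landmarks is the smaller of $k^{3/2}/\varepsilon$ and $k/\varepsilon^2$, up to logarithmic factors. For fixed $k$, suitably selected Nyström eigenfunctions thus attain the $1/n$ rate of the Rayleigh–Ritz method, again up to logarithms. For growing $k$, they require essentially $\min\{\sqrt k,1/\varepsilon\}$ times as many landmarks.

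Section 2 sets the notation and Section 3 states the main theorem. Section 4 constructs the weights from a non-convex variational problem over subspaces. Section 5 gives a lower bound that applies to any way of describing a subspace by landmarks and limited additional information. Section 6 concludes, and the proofs are in Appendix A.

## 2. Theoretical framework and notations.

Let $K$ be a measurable SPSD kernel on a measurable space $\mathscr X$, with separable real reproducing kernel Hilbert space $\mathcal H$. Write $K_x=K(x,\cdot)$. Vector norms are denoted by $|\cdot|$ and Hilbert–Schmidt norms by $\|\cdot\|_F$. Throughout,
$$k\ge1,\qquad 0<\varepsilon<1,\qquad L=\log(2k/\varepsilon),$$
and $c,C$ are positive absolute constants that may change from line to line.

### 2.1. Integral operators and trace error.

For a non-negative measure $\mu$ with $\int K(x,x)\,d\mu<\infty$, let
$$T_\mu=\int K_x\otimes K_x\,d\mu(x),$$
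acting on $\mathcal H$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\mathcal H$-orthonormal eigenfunctions $u_j$. We set $\tau_k=\sum_{j>k}\lambda_j$. The case of an SPSD matrix corresponds to the counting measure on a finite set.

A subspace $V\subset\mathcal H$ with orthogonal projection $P_V$ defines the approximate kernel $K_V(x,x')=\langle K_x,P_VK_{x'}\rangle$. Its trace error is
$$\operatorname{Err}(V)=\int(K-K_V)(x,x)\,d\mu(x)=\operatorname{tr}T_\mu(I-P_V).$$
Among subspaces of dimension at most $k$, the minimum is $\tau_k$. It is attained at $U=\operatorname{span}(u_1,\dots,u_k)$. We call $V$ *$\varepsilon$-optimal* if $\dim V\le k$ and $\operatorname{Err}(V)\le(1+\varepsilon)\tau_k$.

*Remark 2.1.* By interlacing, the $j$th eigenvalue of $(I-P_V)T_\mu(I-P_V)$ is at least $\lambda_{k+j}$. For $\varepsilon$-optimal $V$, the differences sum to at most $\varepsilon\tau_k$. The kernel error considered in [S] then satisfies
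$$\|K-K_V\|_{L^2(\mu\otimes\mu)}\le\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}+\varepsilon\tau_k.\qquad\triangleleft$$

### 2.2. Selection by geometric approximate eigenvalues.

Let $\nu$ be a finitely supported non-negative measure. The range $\mathcal H_\nu$ of $T_\nu$ is the span of the functions $K_x$, $x\in\operatorname{supp}\nu$.

Choose an $\mathcal H$-orthonormal eigenbasis $(\psi_l)$ of $T_\nu$ on $\mathcal H_\nu$. Within a multiple eigenspace, choose it to be also orthogonal in $L^2(\mu)$. The first geometric approximate eigenvalue of [9, S] is
$$\widehat\lambda_l=\langle\psi_l,T_\mu\psi_l\rangle=\|\psi_l\|_{L^2(\mu)}^2.$$
Let $V_k(\nu)$ be the span of $k$ eigenfunctions with the largest $\widehat\lambda_l$, or of all of them if there are fewer than $k$.

*Remark 2.2.* The space $V_k(\nu)$ minimises $\operatorname{Err}$ among the $T_\nu$-invariant subspaces of $\mathcal H_\nu$ of dimension at most $k$. Indeed, an invariant subspace is the sum of its intersections with the eigenspaces of $T_\nu$, and Ky Fan's maximum principle applies within each eigenspace. $\triangleleft$

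**DEFINITION 2.3.** We denote by $N(k,\varepsilon)$ the least $n$ with the following property. For every $(\mathscr X,K,\mu)$ as above, there is a non-negative measure $\nu$, supported by at most $n$ points of $\mathscr X$, for which $V_k(\nu)$ is $\varepsilon$-optimal.

## 3. The number of landmarks.

**THEOREM 3.1.** *For all $k\ge1$ and $0<\varepsilon<1$,*
$$c\,\frac k\varepsilon\min\Big\{\sqrt{\frac kL},\ \frac1\varepsilon\Big\}\ \le\ N(k,\varepsilon)\ \le\ C\,\frac k\varepsilon\min\Big\{\sqrt k\,L^2,\ \frac1\varepsilon\Big\}.$$
*The lower bound already holds for finite SPSD matrices.*

The bounds differ by at most a factor $CL^{5/2}$. In rank one the value is exact.

**PROPOSITION 3.2.** *For $0<\varepsilon<1$, we have $N(1,\varepsilon)=\lceil1/\varepsilon\rceil$.*

## 4. Perturbed Monte Carlo weights.

Assume $\tau_k>0$. We sample landmarks from the probability measure $\pi=p\mu$, where $p$ is the familiar mixture of leverage scores and residuals:
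$$p(x)=\frac1{2k}\sum_{j\le k}\frac{u_j(x)^2}{\lambda_j}+\frac{(K-K_U)(x,x)}{2\tau_k}.$$

**THEOREM 4.1.** *Let $\tau_k>0$, $0<\delta\le1/2$ and*
$$n\ge C\,\delta^{-4}\,\frac{k^{3/2}L^2}{\varepsilon}.\tag{4.1}$$
*Draw $x_1,\dots,x_n$ independently from $\pi$. With probability at least $4/5$, there are numbers $w_i\in[1-\delta,1+\delta]$ such that $V_k(\nu)$ is $\varepsilon$-optimal for the measure $\nu$ giving mass $w_i/(np(x_i))$ to each $x_i$.*

To describe the weights, set $X=K_x/\sqrt{p(x)}$. We write $\mathbb E$ for expectation under $\pi$ and $\mathbb E_n$ for the sample mean, so that $\mathbb E\,X\otimes X=T_\mu$. For an orthogonal projection $P$ of rank $k$, define
$$\Delta_P=|PX|^2-|P_UX|^2,\qquad e(P)=-\mathbb E\Delta_P=\operatorname{tr}T_\mu(P_U-P).$$
Thus $e(P)$ is the trace error in excess of $\tau_k$. The main estimate is the following.

**THEOREM 4.2.** *Under the assumptions of Theorem 4.1, the following holds with probability at least $4/5$. The sample vectors $X_i$ span a space of dimension at least $k$, and*
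$$\mathbb E_n\big[\Delta_P-\delta|\Delta_P|\big]\le-e(P)+\varepsilon\tau_k/4\tag{4.2}$$
*for every rank-$k$ orthogonal projection $P$ with $e(P)\le\varepsilon\tau_k$.*

We maximise $\mathbb E_n\varphi(\Delta_P)$, where $\varphi$ is a smoothed version of $s\mapsto s-\delta|s|$. Inequality (4.2) forces a local maximum to exist inside the region $e(P)<\varepsilon\tau_k$. Stationarity then says that $P$ commutes with $T_\nu$ for the weights $w_i=\varphi'(\Delta_P(X_i))$. Since this invariance is exact, no eigenvector perturbation bound is needed, and hence no spectral gap.

The link between stationary subspaces and reweighted covariance operators is known from robust principal component analysis [8]. The proof of (4.2) uses Gaussian PAC-Bayesian smoothing [11] and an exponential inequality in the style of [5]. The estimate is related to the optimistic rates of [16].

*Remark 4.3.* Some modification of the weights is necessary. Take $k=1$, the linear kernel on $\mathbb R^2$, and $\mu=\mathcal N(0,\operatorname{diag}(1+n^{-1/2},1))$. With all $w_i=1$, the matrix $\sqrt n(T_\nu-I)$ has a Gaussian limit with a non-degenerate off-diagonal entry. Its limiting eigenvectors almost surely differ from the axes, so even the better one has excess error of order $n^{-1/2}$. $\triangleleft$

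## 5. Lower bound.

We now take the linear kernel on a finite set $\mathscr X\subset\mathbb R^d$, with $\mu$ uniform on $\mathscr X$. We say that a family of subspaces has *entropy at most $b$* if their projections can be covered by at most $e^b$ sets of Frobenius diameter at most $1/10$.

**THEOREM 5.1.** *Suppose that $k\ge CL$ and $\varepsilon\le c$, and set*
$$d=\big\lceil\max\{16k,\ \sqrt{kL}/\varepsilon\}\big\rceil,\qquad n_*=\frac k\varepsilon\min\Big\{\sqrt{\frac kL},\ \frac1\varepsilon\Big\}.$$
*Let $n\le cn_*$. To each $\mathbf x\in(\mathbb R^d)^n$ assign a family $\mathcal V(\mathbf x)$ of subspaces of dimension at most $k$. Assume that this assignment has a Borel graph, and that $\mathcal V(\mathbf x)$ has entropy at most $ckd$ for Lebesgue-almost every $\mathbf x$.*

*Then there is a finite set $\mathscr X\subset\mathbb R^d$, with at least $n$ points, such that no tuple $\mathbf x$ of $n$ distinct points of $\mathscr X$ has an $\varepsilon$-optimal subspace in $\mathcal V(\mathbf x)$.*

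For example, the theorem covers every Borel rule that reconstructs a subspace from $n$ landmarks and $ckd$ bits. The next lemma shows that it also covers the Nyström method, although the weights are arbitrary real numbers and eigenvalues may be multiple.

**LEMMA 5.2.** *Let $d\ge2$. For $\mathbf x\in(\mathbb R^d)^n$ and $w\in\mathbb R^n$, put $T_w=\sum_iw_ix_ix_i^\top$. Let $\mathcal V(\mathbf x)$ consist of all subspaces of dimension at most $k$ that, for some $w$, are invariant under $T_w$ and contained in its range. For almost every $\mathbf x$, this family has entropy at most $C(n+d)\log d$.*

## 6. Conclusion.

We have determined, up to logarithmic factors, the worst-case sparsity required by the spectral approximation scheme that underlies the SKD framework. The guarantee concerns the span of the selected eigenfunctions. Their eigenvalues for $T_\nu$ need not be the largest ones, which is why we select by geometric approximate eigenvalues.

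The logarithmic gap remains open. The construction also uses the values $K_U(x_i,x_i)$, and we have proved no bound on its running time or numerical conditioning. It would be useful to find an inexpensive criterion for $\nu$, comparable to the conic SKD, that attains the same sparsity.

## Appendix A. Proofs and technical results.

In Sections A.1–A.3 we rescale $\mu$ so that $\tau_k=1$. Coordinates refer to an orthonormal basis of $\mathcal H$ that diagonalises $T_\mu$ and begins with $u_1,\dots,u_k$. Null directions are included among the indices $j>k$, with $\lambda_j=0$.

### A.1. Structure of near-optimal projections.

Write $X=z+y$ with $z\in U$ and $y\in U^\perp$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\zeta=\Lambda^{-1/2}z$. Put
$$\theta=\lambda_{k+1},\qquad\rho=\theta+\varepsilon/k.$$
The definition of $p$ gives
$$|\zeta|^2\le2k,\qquad|y|^2\le2,\qquad\mathbb E\,\zeta\otimes\zeta=I,\qquad\mathbb E\,y\otimes y\preceq\rho I.\tag{A.1}$$
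Split the indices $j>k$ into $J=\{j>k:\lambda_j>\rho/4\}$ and its complement $J'$. Then $|J|\le4/\rho$. A subscript $J$ or $J'$ on a matrix selects the corresponding columns.

**LEMMA A.1.** *Let $P$ be a rank-$k$ orthogonal projection with $e(P)\le\varepsilon$, and write $\Delta=\Delta_P$. There are maps $A,B:U^\perp\to\mathbb R^k$ and $G:\mathbb R^k\to\mathbb R^k$ such that*
$$\Delta=a+b-g,\qquad a=|Ay|^2,\quad b=2\langle\zeta,By\rangle,\quad g=|G\zeta|^2,$$
*and*
$$\|A\|_F^2\le k,\quad\|A_{J'}\|_F^2\le\frac{4\varepsilon}\rho,\quad\|B\|_F^2\le k\rho,\quad\|B_{J'}\|_F^2\le5\varepsilon,\quad\|G\|_F^2\le2.\tag{A.2}$$
*There are also maps $B_*,G_*$ with $\|B_*\|_F^2,\|G_*\|_F^2\le2\varepsilon$ such that, with $R=2|G_*\zeta|^2+|B_*y|^2/\rho$, we have pointwise*
$$|\Delta|\le10k,\qquad g\le8+2|\Delta|,\qquad a\le36k\rho+2|\Delta|+2R.\tag{A.3}$$

*Proof.* Since $\operatorname{tr}P=k$,
$$e(P)=\sum_{i\le k}(\lambda_i-\theta)(1-P_{ii})+\sum_{j>k}(\theta-\lambda_j)P_{jj},\tag{A.4}$$
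and every term is non-negative. We claim that
$$\rho\sum_{j\in J'}P_{jj}\le4\varepsilon.\tag{A.5}$$
If $\theta\ge\varepsilon/k$, then $\theta-\lambda_j\ge\rho/4$ on $J'$, and (A.4) applies. Otherwise $\rho\le2\varepsilon/k$, and the sum is at most $k$.

Write $P=YY^*$ with $Y:\mathbb R^k\to\mathcal H$ an isometry. Identifying $U$ with $\mathbb R^k$, set
$$A=Y^*|_{U^\perp},\qquad B=\Lambda^{1/2}P_UP|_{U^\perp},\qquad G=(I-P_UP|_U)^{1/2}\Lambda^{1/2}.$$
Then $a=|Py|^2$, $b=2\langle z,Py\rangle$ and $g=|(I-P)z|^2$, which gives the decomposition of $\Delta$.

Column $j$ of $A$ has squared norm $P_{jj}$, so the bounds on $A$ follow from (A.5). Column $i$ of $G$ has squared norm $\lambda_i(1-P_{ii})$. This number also bounds the squared norm of row $i$ of $B$, because $\sum_{j>k}P_{ij}^2\le P_{ii}-P_{ii}^2\le1-P_{ii}$. Hence
$$\|B\|_F^2\le\|G\|_F^2=e(P)+\sum_{j>k}\lambda_jP_{jj}\le\min\{2,k\rho\}.$$
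Splitting $\lambda_i=(\lambda_i-\theta)+\theta$ gives
$$\|B_{J'}\|_F^2\le\sum_{i\le k}(\lambda_i-\theta)(1-P_{ii})+\theta\sum_{j\in J'}P_{jj}\le5\varepsilon.$$

Next, $\Delta=|y|^2-|(I-P)X|^2$. Therefore $\Delta\le2$ and $-\Delta\le2g+|y|^2\le8k+2$. Moreover,
$$g\le2|(I-P)X|^2+2|y|^2\le8-2\Delta.$$

Finally, let $I_*=\{i\le k:\lambda_i\ge2\rho\}$. Obtain $B_*$ by setting the rows of $B$ outside $I_*$ to zero, and $G_*$ by doing the same to the columns of $G$. On $I_*$ we have $\lambda_i\le2(\lambda_i-\theta)$, so both squared norms are at most $2\varepsilon$ by (A.4).

The part $z_0$ of $z$ outside $I_*$ satisfies $|z_0|^2\le4k\rho$. We have
$$|b|\le2|\langle z_0,Py\rangle|+2|\langle\zeta,B_*y\rangle|\le\frac a2+2|z_0|^2+2k\rho+\frac{|B_*y|^2}\rho$$
and $g\le2|z_0|^2+2|G_*\zeta|^2$. Thus $\Delta\ge a/2-18k\rho-R$, which completes (A.3). ∎

### A.2. Proof of Theorem 4.2.

Set $\kappa=\delta/3$ and $h_r(s)=s-r|s|$.

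**Step 1: empirical covariances.** We use the following dimension-free bound [15, Theorem 3.1]. If $|Z|\le M$ and $\|\mathbb E Z\otimes Z\|\le1$, then the expected operator norm of $(\mathbb E_n-\mathbb E)Z\otimes Z$ is at most $CM\sqrt{\log n/n}$, provided this number is below one. The bound extends to separable Hilbert spaces by truncation.

Apply it to $\zeta$ and $y/\sqrt\rho$, with $M^2=2k/\varepsilon$. By (4.1) and Markov's inequality, with probability at least $9/10$,
$$\tfrac12I\preceq\mathbb E_n\,\zeta\otimes\zeta\preceq2I,\qquad\mathbb E_n\,y\otimes y\preceq2\rho I.$$
On this event the sample spans at least $k$ dimensions. For every $P$ in Lemma A.1 we also have
$$\mathbb ER\le6\varepsilon,\qquad\mathbb E_nR\le12\varepsilon.\tag{A.6}$$

**Step 2: decomposition into scales.** Let $t$ range over the numbers $2^j\varepsilon/100\le10k$, $j\ge0$. There are $m\le CL$ such scales. Define
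$$\phi_t(s)=\operatorname{sign}(s)\min\{(|s|-t)_+,t\},\qquad\chi(s)=\min\{1,(2-s)_+\}.$$
Put $D=1000/\kappa$, $\alpha_t=36k\rho+Dt$ and $\beta_t=8+Dt$, and let
$$f_t=\phi_t(a+b-g)\,\chi(a/\alpha_t)\,\chi(g/\beta_t).\tag{A.7}$$
The sum of the $\phi_t(\Delta)$ differs from $\Delta$ by at most $\varepsilon/100$. By (A.3), both cutoffs equal one whenever $Dt\ge2(|\Delta|+R)$. Summing the geometric series of the remaining scales gives
$$\Big|\Delta-\sum_tf_t\Big|\le\frac\varepsilon{100}+\frac{4(|\Delta|+R)}D.\tag{A.8}$$

**Step 3: Gaussian smoothing.** Fix $t$ and let $W=CL\kappa^{-3}$, with $C$ sufficiently large. Add independent centred Gaussian noise to all entries of $A,B,G$, with respective variances given by
$$\sigma_A^{-2}=W\Big(\frac{k\rho}{t^2}+\frac{\sqrt k}t\Big),\qquad\sigma_B^{-2}=\frac{Wk}{t^2},\qquad\sigma_G^{-2}=W\Big(\frac k{t^2}+\frac{k^{3/2}}t\Big).$$
Call the resulting arrays $(A',B',G')$ and their law $\Pi_{P,t}$. For every fixed $y$, the series $A'y$ and $B'y$ converge almost surely; we assign them the value zero where they diverge. Define $f_t'$ by (A.7), with $a,b,g$ replaced by
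$$a'=|A'y|^2-k\sigma_A^2|y|^2,\qquad b'=2\langle\zeta,B'y\rangle,\qquad g'=|G'\zeta|^2-k\sigma_G^2|\zeta|^2.$$
As a function of the arrays and of $X$, $f_t'$ is measurable, bounded by $t$ in absolute value, and does not depend on $P$.

Let $\ell=\log(40000k/\varepsilon)\le CL$. For $\xi\sim\mathcal N(0,s^2I_k)$ and fixed $v$, the Gaussian and chi-square tail bounds give
$$\big||v+\xi|^2-ks^2-|v|^2\big|\le C\big(s|v|\sqrt\ell+s^2\sqrt k\,\ell\big)$$
with probability at least $1-4e^{-\ell}$. For $a'$ we have $s^2=\sigma_A^2|y|^2$, and the choice of $W$ ensures
$$s^2\le\frac c\ell\min\Big\{\frac{\kappa^2t^2}{\alpha_t},\ \frac{\kappa t}{\sqrt k}\Big\}$$
with $c$ as small as we wish. The same holds for $g'$, with $s^2=\sigma_G^2|\zeta|^2$ and $\beta_t$ in place of $\alpha_t$. The variable $b'-b$ is centred Gaussian with variance at most $16t^2/W$. Consequently, for each fixed $X$, outside an event of probability $10e^{-\ell}$,
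$$|a'-a|\le\frac{\kappa t}{200}\Big(1+\sqrt{\frac a{\alpha_t}}\Big),\quad|b'-b|\le\frac{\kappa t}{200},\quad|g'-g|\le\frac{\kappa t}{200}\Big(1+\sqrt{\frac g{\beta_t}}\Big).$$

Suppose these three inequalities hold. If $a>4\alpha_t$, then $a'>2\alpha_t$ and $f_t=f_t'=0$. The same applies if $g>4\beta_t$. Otherwise $|f_t'-f_t|\le13\kappa t/200$, because $\phi_t$ and $\chi$ are 1-Lipschitz and $\alpha_t,\beta_t\ge t$. In this last case both values vanish unless $t<2|\Delta|$.

The scales $t<2|\Delta|$ sum to at most $4|\Delta|$, and all scales sum to at most $20k$. It follows that
$$\sum_t\int|f_t'-f_t|\,d\Pi_{P,t}\le0.26\,\kappa|\Delta|+\frac\varepsilon{100}.$$
The non-zero $f_t$ all have the same sign, so $\sum_th_r(f_t)=h_r(\sum_tf_t)$. For $r\in\{\kappa,2\kappa\}$, the function $h_r$ is 2-Lipschitz. Together with (A.8), this gives the pointwise bound
$$\Big|h_r(\Delta)-\sum_t\int h_r(f_t')\,d\Pi_{P,t}\Big|\le\kappa|\Delta|+\frac\varepsilon{25}+\frac{8R}D.\tag{A.9}$$

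**Step 4: relative entropy.** We construct a centred product Gaussian law $\Pi_t^0$, not depending on $P$ or on the sample, such that
$$\operatorname{KL}(\Pi_{P,t}\,\|\,\Pi_t^0)\le CWk^{3/2}/t.\tag{A.10}$$

Consider a block of $q\ge1$ entries whose mean has squared norm at most $v$, and whose noise variance satisfies $\sigma^{-2}=p_1+p_2$. Give these entries variance $\sigma^2+v/q$ under $\Pi_t^0$. The block then contributes at most
$$\frac q2\log\Big(1+\frac{v(p_1+p_2)}q\Big)\le\frac12\big(\sqrt{qvp_1}+vp_2\big),$$
since $\log(1+s+s')\le\sqrt s+s'$. We apply this to the following blocks, omitting empty ones.

| Block | Bound on $q$ | $v$ | $p_1$ | $p_2$ |
|---|---|---|---|---|
| $A_J$ | $4k/\rho$ | $k$ | $Wk\rho/t^2$ | $W\sqrt k/t$ |
| $B_J$ | $4k/\rho$ | $k\rho$ | $Wk/t^2$ | $0$ |
| $G$ | $k^2$ | $2$ | $Wk/t^2$ | $Wk^{3/2}/t$ |

Each contribution is at most $CWk^{3/2}/t$.

On $A_{J'}$ and $B_{J'}$, use the noise variances themselves. These blocks may be infinite, but their means are square-summable. By (A.2), their contribution is
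$$\frac{\|A_{J'}\|_F^2}{2\sigma_A^2}+\frac{\|B_{J'}\|_F^2}{2\sigma_B^2}\le\frac W2\Big(\frac{9\varepsilon k}{t^2}+\frac{k^{3/2}}t\Big).$$
Since $\varepsilon\le100t$, this proves (A.10).

**Step 5: uniform deviation.** Fix $t$ and the arrays. Put $s=\kappa/(4t)$ and $u=s\,h_\kappa(f_t')$. Then $|u|\le1/2$ and $u^2\le s\kappa|f_t'|$. The inequality $e^{u-u^2}\le1+u$ therefore gives
$$\mathbb E\exp\big(s\,h_{2\kappa}(f_t')\big)\le\exp\big(s\,\mathbb Eh_\kappa(f_t')\big).$$
Hence $Z_t=ns\,[\mathbb E_nh_{2\kappa}(f_t')-\mathbb Eh_\kappa(f_t')]$ has exponential moment at most one over the sample. By Fubini's theorem and Markov's inequality, with probability at least $9/10$ we have $\int e^{Z_t}d\Pi_t^0\le10m$ for all $t$.

On that event, apply the entropy inequality
$$\int Z_t\,d\Pi\le\operatorname{KL}(\Pi\,\|\,\Pi_t^0)+\log\int e^{Z_t}d\Pi_t^0$$
with $\Pi=\Pi_{P,t}$. Simultaneously for all $P$ with $e(P)\le\varepsilon$, we obtain
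$$\sum_t\int\big[\mathbb E_nh_{2\kappa}(f_t')-\mathbb Eh_\kappa(f_t')\big]d\Pi_{P,t}\le\sum_t\frac{4t}{\kappa n}\Big(\frac{CWk^{3/2}}t+\log(10m)\Big)\le\frac{Ck^{3/2}L^2}{\kappa^4n}\le\frac\varepsilon8.$$
Use (A.9) with $r=2\kappa$ under $\mathbb E_n$, and with $r=\kappa$ under $\mathbb E$. By (A.6) and $D\ge6000$,
$$\mathbb E_nh_{3\kappa}(\Delta)\le\mathbb E\Delta+\frac\varepsilon8+\frac{2\varepsilon}{25}+\frac{144\varepsilon}D\le-e(P)+\frac\varepsilon4.$$
The events of Steps 1 and 5 hold together with probability at least $4/5$. ∎

### A.3. Proof of Theorem 4.1.

Fix a sample satisfying Theorem 4.2. Define
$$\varphi(s)=s-\delta\big(\sqrt{s^2+\varepsilon^2}-\varepsilon\big),\qquad F(P)=\mathbb E_n\varphi(\Delta_P).$$
Then $\varphi(0)=0$, $1-\delta\le\varphi'\le1+\delta$, and $\varphi\le h_\delta+\varepsilon/2$.

Work in the finite-dimensional space $U+\operatorname{span}(X_1,\dots,X_n)$. Let $P$ maximise $F$ over the compact set of rank-$k$ orthogonal projections in this space with $e(P)\le\varepsilon$. We have $F(P_U)=0$, whereas (4.2) gives $F\le-\varepsilon/4$ wherever $e=\varepsilon$. Thus $e(P)<\varepsilon$, and $P$ is an unconstrained local maximum among rank-$k$ projections.

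Set $w_i=\varphi'(\Delta_P(X_i))$, so that $T_\nu=n^{-1}\sum_iw_iX_i\otimes X_i$. For every skew-symmetric $S$,
$$0=\frac d{ds}F(e^{sS}Pe^{-sS})\Big|_{s=0}=\operatorname{tr}\big(S(PT_\nu-T_\nu P)\big).$$
The commutator is itself skew-symmetric, so it vanishes. The range $V$ of $P$ is therefore $T_\nu$-invariant.

It remains to show that $V\subset\mathcal H_\nu$. If not, invariance provides a unit vector $v\in V\cap\mathcal H_\nu^\perp$. Since $\dim\mathcal H_\nu\ge k$, it also provides a unit vector $v'\in\mathcal H_\nu\cap V^\perp$. Rotating $v$ towards $v'$ through an angle $s$ increases each $|PX_i|^2$ by $\sin^2(s)\langle v',X_i\rangle^2$. This is positive for some $i$, and $\varphi$ is strictly increasing, contradicting local maximality.

Thus $V$ is an $\varepsilon$-optimal invariant subspace of $\mathcal H_\nu$, and Remark 2.2 completes the proof. ∎

### A.4. Proof of Theorem 5.1.

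We use a spiked Gaussian model and the standard second-moment change of measure. Put $\gamma=100\varepsilon d/k$. The assumptions ensure $\gamma\le1/2$, and the definitions give
$$n_*L\le kd,\qquad\gamma^2n_*\le Cd,\qquad d/\gamma^2\le(k/\varepsilon)^2.\tag{A.11}$$
Let $Q$ be a uniformly random rank-$k$ orthogonal projection of $\mathbb R^d$. Given $Q$, let $\mathscr X$ consist of $M=\lceil C(k/\varepsilon)^2\rceil\ge n$ independent points with law $\mathcal N(0,I+\gamma Q)$.

*Near-optimal subspaces are correlated with $Q$.* For $M\ge d$, the sample covariance of a Gaussian law with covariance $\Sigma$ has expected operator-norm error at most $C\|\Sigma\|\sqrt{d/M}$ [17, Theorem 4.7.1]. So, with probability at least $3/4$,
$$\|T_\mu-I-\gamma Q\|\le\gamma/100.$$
On this event $\tau_k\le2d$. If $P$ projects onto an $\varepsilon$-optimal subspace, then
$$\gamma\big(k-\operatorname{tr}PQ\big)-\frac{k\gamma}{50}\le\operatorname{tr}T_\mu(Q-P)\le2\varepsilon d=\frac{k\gamma}{50}.$$
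Hence
$$\|PQ\|_F^2\ge0.96\,k.\tag{A.12}$$

*A fixed tuple is unlikely to provide such a subspace.* Fix $n$ distinct indices, and let $\mathbf x$ be the corresponding points. Let $\mathcal E$ be the event that some member of $\mathcal V(\mathbf x)$ satisfies (A.12). As a projection of a Borel set, it is measurable for the completed laws used below.

First consider the law $\mathbb P_0$ under which $\mathbf x$ is standard Gaussian and independent of $Q$. For a fixed projection $P_0$ of rank at most $k$, the mean of $\|P_0Q\|_F^2$ is at most $k^2/d\le k/16$. The function $\|P_0Q\|_F$ is 1-Lipschitz in the rotation defining $Q$. On $SO(d)$, a function that is 1-Lipschitz for the Frobenius distance exceeds its mean by $s$ with probability at most $e^{-cds^2}$ [13, Theorem 5.17]. Thus
$$\mathbb P_0\big(\|P_0Q\|_F\ge\tfrac34\sqrt k\big)\le e^{-c_1kd}$$
for an absolute constant $c_1>0$.

Let $b$ denote the assumed entropy bound. Condition on $\mathbf x$, and take one member of the family from each covering set that meets it. If (A.12) holds for some member, then its representative $P_0$ satisfies $\|P_0Q\|_F\ge\frac34\sqrt k$. Therefore $\mathbb P_0(\mathcal E)\le e^{b-c_1kd}$.

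The density of the actual law of $(Q,\mathbf x)$ with respect to $\mathbb P_0$ has second moment $(1-\gamma^2)^{-kn/2}\le e^{\gamma^2kn}$. The Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal E)\le\exp\big(\tfrac12(b-c_1kd+\gamma^2kn)\big).$$

*Union bound.* There are at most $M^n\le e^{CnL}$ tuples. By (A.11), if $b\le ckd$ and $n\le cn_*$ with $c$ sufficiently small, the probability that any tuple provides a subspace satisfying (A.12) is at most $e^{-c_1kd/8}<1/2$. Some realisation of $\mathscr X$ therefore satisfies the covariance bound and has no such tuple. ∎

### A.5. Proof of Lemma 5.2.

Let $\mathcal A(\mathbf x)$ be the set of orthogonal projections of rank at most $k$ that can be written as
$$\sum_{j=0}^{d-1}a_jT_w^j,\qquad(w,a)\in\mathbb R^{n+d}.\tag{A.13}$$

For fixed $\mathbf x$, the entries of (A.13) are polynomials of degree at most $d$ in $r=n+d$ variables. Subtract from each entry every multiple of $1/(10d)$ in $[-1,1]$. This yields $q=d^2(20d+1)$ polynomials.

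By Warren's theorem [18], in the form of [12, Corollary 2.1], their number of sign patterns in $\{-1,0,1\}^q$ is at most $(8edq/r)^r$ if $q\ge r$. Otherwise it is at most $3^r$. Two projections with the same pattern differ by at most $1/(10d)$ in every entry. Hence $\mathcal A(\mathbf x)$, and also its closure, has entropy at most $C(n+d)\log d$.

We now show that, for almost every $\mathbf x$, this closure contains the projection onto every member of $\mathcal V(\mathbf x)$. For an open ball $O$ of matrices with rational centre and radius, set
$$Z_O=\{\mathbf x:\mathcal A(\mathbf x)\cap O\ne\emptyset\}.$$
This set is semi-algebraic by the Tarski–Seidenberg theorem, so $\overline{Z_O}\setminus Z_O$ has Lebesgue measure zero [3, Section 2.8]. Fix $\mathbf x$ outside these countably many null sets.

Let $P$ project onto $V\in\mathcal V(\mathbf x)$, with associated weights $w$. Replacing each $x_i$ by $x_i^s=(I+sP)x_i$ changes $T_w$ into
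$$(1+s)^2T_wP+T_w(I-P).$$
The eigenvalues of $T_w$ on $V$ are non-zero. For all sufficiently small $s>0$, the new matrix thus has disjoint spectra on $V$ and $V^\perp$. Polynomial interpolation gives $P\in\mathcal A(\mathbf x^s)$.

For every ball $O\ni P$ we conclude that $\mathbf x\in\overline{Z_O}$, and hence $\mathbf x\in Z_O$. Therefore $P\in\overline{\mathcal A(\mathbf x)}$. ∎

### A.6. Proofs of Theorem 3.1 and Proposition 3.2.

We use two published results, restated in our notation.

**(a)** [6, Theorem 15 and Lemma 3]. Every finite weighted set of vectors has a non-negative reweighting with $O(k/\varepsilon^2)$ non-zero weights, such that any optimal $k$-dimensional subspace for the new weights is $\varepsilon$-optimal for the original ones.

**(b)** [10, Lemma 6.2]. For $r\ge k$ and $\eta>0$, there is a finite set of vectors with $\tau_k>0$ for which the span of any $r$ of them has error at least $(1+k/r-\eta)\tau_k$.

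In particular, (b) gives $N(k,\varepsilon)\ge k/\varepsilon$.

*Proof of Theorem 3.1.* If $\tau_k=0$, then $K_x$ lies in the range of $T_\mu$ for $\mu$-almost every $x$. At most $k$ of these functions span that range, and they give zero error.

If $\tau_k>0$, Theorem 4.1 with $\delta=1/2$ gives the bound $Ck^{3/2}L^2/\varepsilon$.

For finitely supported $\mu$, the bound $Ck/\varepsilon^2$ follows from (a) and Remark 2.2. To cover the case $\dim\mathcal H_\nu<k$, first append $k$ zero coordinates to the data. The space $\mathcal H_\nu$ can then be completed to an optimal $k$-dimensional subspace without changing its error. A general $T_\mu$ is a Bochner integral in the trace class, and so a trace-norm limit of operators of finitely supported measures. Both $\operatorname{Err}(V)$ and $\tau_k$ are 1-Lipschitz in that norm, so it suffices to apply the finite case with $\varepsilon/2$ to a close enough approximation.

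For the lower bound, suppose that $k\ge CL$, $\varepsilon\le c$ and $n\le cn_*$. By (A.11) and $\log d\le CL$, the entropy in Lemma 5.2 is at most $Ckd\,(n/n_*+L/k)$. This meets the hypothesis of Theorem 5.1 for suitable constants. Any support of size at most $n$ can be padded to $n$ distinct points with zero weights, so $N(k,\varepsilon)>n$.

In the remaining cases $n_*\le Ck/\varepsilon$, and the lower bound follows from (b). ∎

*Proof of Proposition 3.2.* The lower bound follows from (b). For the upper bound we use Maurey's sampling argument. We may assume $\lambda_1>0$. Under the probability measure $u_1^2\mu/\lambda_1$, the vector $\xi=K_x/u_1(x)$ satisfies
$$\langle\xi,u_1\rangle=1,\qquad\mathbb E\xi=u_1,\qquad\mathbb E|\xi-u_1|^2\le\tau_1/\lambda_1.$$
There are therefore $n$ points for which the mean of the vectors $\xi_i$ has squared norm at most $1+\tau_1/(n\lambda_1)$.

Let $v=\sum_ia_i\xi_i$ be the point of least norm in their convex hull. Then $\langle v,\xi_i\rangle=|v|^2$ whenever $a_i>0$. Giving mass $a_i/u_1(x_i)^2$ to $x_i$ defines a measure $\nu$ with $T_\nu v=|v|^2v$. Moreover,
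$$\frac{\langle v,T_\mu v\rangle}{|v|^2}\ge\frac{\lambda_1}{|v|^2}\ge\lambda_1-\frac{\tau_1}n.$$
The span of $v$ thus has error at most $(1+1/n)\tau_1$. Take $n=\lceil1/\varepsilon\rceil$ and apply Remark 2.2. ∎
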